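# A Cube-Root Threshold for Local Recovery of Arrival Order in Uniform Attachment Networks with Departures and Recency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of inferring arrival order from a network snapshot has concentrated on networks that only grow. We study a network of constant size $n$. At each step the oldest node leaves, and a newcomer makes $m$ uniform links and, on average, $c$ links to the $\eta n$ most recent nodes. We let $n\to\infty$ and take $m$ large. For $c=0$, the snapshot holds at most $1/4+o(1)$ nats of temporal information per node, and no estimator orders more than 86% of the pairs correctly. For $\log^2m\le c\le\sqrt m$ and $m^{-K}\le\eta\le m^{-3}$, with $K$ fixed, exhaustive search orders almost all pairs correctly. In this range, local estimators, which include belief propagation run for $o(\log n)$ rounds, have a threshold at $c$ of order $m^{1/3}$. Below it, none orders more than 90% of the pairs correctly. Above it, a linear-time peeling procedure recovers the order up to the width of the recency window. The lower bound is unconditional, but it concerns local estimators only.

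**Keywords.** Network archaeology, node departures, partial order, local algorithms, phase transition

## 1 INTRODUCTION

The structure of a network records part of its history, and reading that record matters when time stamps are missing. Magner, Sreedharan, Grama and Szpankowski [10] formulated the task as the estimation of a partial order on the nodes. They asked how much of the order a snapshot determines, and whether efficient methods reach that limit. Their Peeling procedure removes the youngest nodes layer by layer, and it came close to the limit in their experiments. They explicitly set aside networks in which nodes leave.

Departures change the problem. Under uniform attachment with growth alone, old nodes have more links, and sorting by degree is almost perfect when each node makes many links. When departures balance arrivals, a node loses links as fast as it gains them, so its mean degree does not reveal its age. We address both questions of [10] in this setting. The information can be almost entirely present and still be out of reach of every local method.

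**Uniform attachment with departures.** The network always has $n$ nodes. At each step the oldest node is deleted with its edges, and a new node joins. The newcomer makes two kinds of links:

- It makes exactly $m$ *uniform links*, to independent uniform choices among the other $n-1$ nodes.
- It makes a *recent link* to each of the $k=\lfloor\eta n\rfloor$ latest arrivals, independently with probability $c/k$.

Parallel edges are kept. The network is observed once, after all initial nodes have left. Neither the directions nor the kinds of the edges are visible.

**Our Contributions.** For large $m$, we prove the following.

- Without recent links, temporal information is at most $1/4+o(1)$ nats per node, however many links each node makes (Theorem 3.1).
- For windows that are polynomially small in $m$, only $\log^2m$ recent links per node make almost the whole order recoverable (Theorem 3.2(a)).
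- For the same windows and $\log^2m\le c\le\sqrt m$, local estimators recover it exactly when $c$ is at least of order $m^{1/3}$ (Theorem 3.2(b),(c)). Thus the optimal estimator and the best local estimator are separated over a polynomially wide range of $c$.

**Prior Related Work.** Beyond [10], history estimation in growing trees is studied in [1, 3, 5]. Young et al. [17] give numerical evidence of a recoverability transition in nonlinear preferential attachment. Models with departures have been analyzed for their degrees [15], expansion [2] and age structure [11]. Our model with $c=0$ is essentially the streaming model of [2], and recent links are a simple form of aging [7]. We know of no earlier recovery threshold for arrival order under departures.

The closest results concern a hidden band in a graph with independent edges [4, 12, 13]. Mao, Wein and Zhang [12, 13] prove a gap between statistical and low-degree recovery in dense regimes. In our notation, their computational threshold is at the Kesten–Stigum scale $c\approx\sqrt m$, familiar from block models [6]. Here the threshold has a different exponent, because each newcomer makes *exactly* $m$ uniform links. This is the constraint on which Peeling rests. It also creates dependencies that do not weaken as $m$ grows, and these are the main difficulty in our lower bound.

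Moment recursions on trees are a standard route to lower bounds; see [8], and [14] for a gap between local algorithms and exhaustive search. A decoding front that starts at a boundary is the mechanism of spatial coupling [9].

## 2 PROBLEM FORMULATION

Let $G$ be the snapshot, labeled by arrival order. We observe $H=\pi(G)$ for a uniformly random permutation $\pi$. As in [10], an estimator outputs a partial order on the nodes. It may know all the parameters.

**Measure of recall.** The recall $\rho$ is the expected fraction of the $\binom n2$ pairs that are ordered correctly. It is at least the product of precision and density as defined in [10], and it equals the precision for a total order.

**Local estimators.** An estimator is *local* if, for some $t=o(\log n)$, its decision on each pair $u,v$ depends only on the unlabeled rooted neighborhoods of radius $t$ of $u$ and $v$. Nodes may carry independent random seeds, and computation is unrestricted.

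Throughout, $n\to\infty$ first, with $m,c,\eta$ fixed. Logarithms are natural. A quantity is *negligible* if it is eventually smaller than every power of $1/m$, uniformly in the other variables.

## 3 MAIN RESULTS

### 3.1 Limits of inference

**Theorem 3.1 (No recent links).** *Let $c=0$. Then*
$$\limsup_{m\to\infty}\ \limsup_{n\to\infty}\ \frac{I(\pi;H)}{n}\le\frac14 .$$
*For all large $m$, every estimator has $\limsup_n\rho\le0.86$. The same holds if the departing node is chosen by any rule independent of the edges.*

**Theorem 3.2 (Cube-root threshold).** *Fix $K\ge3$. There are constants $c_0,c_1>0$ such that the following holds for every $\varepsilon>0$ and all $m\ge m_0(K,\varepsilon)$. Suppose that*
$$m^{-K}\le\eta\le m^{-3},\qquad \log^2m\le c\le\sqrt m .$$

*(a) An exhaustive search has $\liminf_n\rho\ge1-\varepsilon$.*

*(b) If $c\le c_0m^{1/3}$, every local estimator has $\limsup_n\rho\le0.9$.*

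*(c) If $c\ge c_1m^{1/3}$, the local estimator Front Peeling has $\liminf_n\rho\ge1-3\eta$. It uses $O(1/\eta)$ rounds of message passing, and hence time linear in $n$.*

**Why a cube root?** Scale ages to $[0,1]$, with $0$ the youngest. Away from the two ends, a node of age $y$ has mean degree $m+2c$ and degree variance $m(2y-y^2)+2c$. So nodes of age about $c/m$ or less typically have degree within $O(\sqrt c)$ of $m+2c$. A fraction of order $\sqrt{c/m}$ of all nodes pass this test. A typical node therefore has about $\sqrt{mc}$ passing neighbors, with fluctuations of order $(mc)^{1/4}$. A young node has about $c$ more, through its recent links. The signal exceeds the noise when $c^3\gg m$. Part (b) shows that no local statistic improves on this by more than a constant factor.

### 3.2 The limiting tree

In the limiting tree, a node of age $y$ draws $m$ independent uniform *picks* from $[0,1]$. It has three kinds of offspring.

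1. Each pick $z>y$ gives an offspring of age $z$. The other picks are *spare*; they stand for links to departed nodes.
2. A Poisson process of rate $m$ on $[0,y]$ gives the younger nodes that picked it. Each of these has already used one pick, which we count as spare, and draws only the other $m-1$.
3. A Poisson process of rate $c/\eta$ on $W_y=[y-\eta,y+\eta]\cap[0,1]$ gives its recent neighbors.

For $t=o(\log n)$, the $t$-neighborhoods and scaled ages of two uniform nodes can be coupled with two independent such trees with uniform root ages. With probability $1-o(1)$, the shapes agree and the ages agree within $1/n$. To see this, explore breadth first, matching age $z$ with the node of age $\lfloor nz\rfloor$. With high probability only $n^{o(1)}$ nodes are explored. At each step, collisions and Poisson approximation cost $n^{-1+o(1)}$ in total variation.

Let $P_y$ be the law of the unlabeled tree whose root has age $y$. Let $P'_y$ be the law when the root draws only $m-1$ picks. The number $\kappa$ of spare picks is $\mathrm{Bin}(m,y)$ under $P_y$ and $1+\mathrm{Bin}(m-1,y)$ under $P'_y$. The likelihood ratio is $\kappa/(my)$, and the two laws agree given $\kappa$. By Cauchy–Schwarz,
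$$|P'_y(A)-P_y(A)|\le\sqrt{P_y(A)/(my)}.\tag{1}$$

Define the measures
$$Q=\int_0^1P_z\,dz,\qquad R_y=\frac1\eta\int_{W_y}P_z\,dz,\qquad a_y=\int_y^1P_z\,dz,$$
$$b_y=\int_0^yP'_z\,dz+\frac cmR_y,\qquad \lambda_y=a_y+b_y .$$
We write $|b_y|$ for total mass. Under $P_y$, the multiset of subtrees of the root consists of $m$ independent draws from $a_y$, each void with probability $y$, together with a Poisson process of intensity $mb_y$.

Let $\Pi_y$ be the Poisson process of intensity $m\lambda_y$, and let $D$ count its points that come from $a_y$. Then $P_y$ is $\Pi_y$ reweighted by $F_y(D)$, where
$$F_y(d)=\frac{\Pr[\mathrm{Bin}(m,1-y)=d]}{\Pr[\mathrm{Poi}(m(1-y))=d]}=\frac{\Pr[\mathrm{Poi}(my)=m-d]}{\varpi},\qquad \varpi=\Pr[\mathrm{Poi}(m)=m].$$
Standard bounds on Poisson probabilities give
$$F_y\le Cy^{-1/2},\qquad |F_y(d+1)-F_y(d)|\le\frac{C}{y\sqrt m}.\tag{2}$$

### 3.3 Estimators

**Exhaustive search.** Fix a small $\gamma>0$. Call a set of $k$ nodes *dense* if it spans at least $(1-\gamma)ck/2$ edges. Find an ordering in which every $k$ consecutive nodes form a dense set. In its first and last $n/20$ positions, count the nodes whose degree is within $\sqrt m$ of $m+2c$. Declare the end with the larger count to be the young end.

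**Front Peeling.** A *test* is an event that depends on finitely many levels of a rooted tree. Let $N(A)$ count the offspring of the root whose subtrees pass the test $A$, and set
$$X(A)=\frac{N(A)-mQ(A)}{c}.$$
This statistic estimates $R_y(A)$. On the graph, tests are evaluated by non-backtracking message passing: the message from $u$ to $v$ treats the other neighbors of $u$ as offspring. All thresholds depend only on $m,c,\eta$. Below, $B$ is a large absolute constant and $u_i=(2i+1)\eta/4$.

**Algorithm 1: Front Peeling**

1. *Find young nodes.* Let $A_0$ be the test that the number of offspring is within $10\sqrt c$ of $m+2c$. For $t<T=\lceil\log_2m\rceil$, set $A_{t+1}=A_0\cap\{X(A_t)\ge1\}$.
2. *Find the youngest window.* The *dilation* of a test $A$ is $\{X(A)\ge0.4\}$. Obtain $U$ from $A_T$ by $2T+2$ dilations, and $V$ from $U$ by $\lceil6Bc/(m\eta)\rceil$ more. Set $E_{-1}=\emptyset$, and $E_i=U\cap\{X(V)\le1+u_i/\eta\}$ for $i=0,1$.
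3. *Peel.* For $i\ge1$, while $u_{i+1}\le1$, set $D_i=E_i\setminus E_{i-2}$ and $E_{i+1}=E_i\cup\{X(D_i)\ge R_{u_{i+1}}(D_i)\}$.
4. Put each node in the bin of the first test $E_i$ that it passes, or in a final bin if it passes none. Declare earlier bins younger.

## 4 ANALYSIS OF ALGORITHMS, PROOFS

### 4.1 Proof of Theorem 3.1

We use two facts. First, if $y$ is uniform on $[0,1]$ and $\hat y$ is computed from an observation $O$, then
$$\mathbb E|\hat y-y|\ge\tfrac12e^{-1-I(y;O)}.\tag{3}$$
This holds because a variable with mean absolute value $d$ has differential entropy at most $\log(2ed)$.

Second, let $f_m(y)$ be the relative entropy of $\mathrm{Bin}(m,1-y)$ with respect to $\mathrm{Poi}(m(1-y))$. For $D\sim\mathrm{Bin}(m,1-y)$, the local limit theorem shows that $F_y(D)$ converges in law to $y^{-1/2}e^{-Z^2/2}$, with $Z\sim N(0,1-y)$. By (2) and Fatou's lemma,
$$\limsup_m\int_0^1f_m(y)\,dy\le\frac12\int_0^1\Big(\log\frac1y-(1-y)\Big)dy=\frac14.\tag{4}$$

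Now condition on the departures. A surviving node with $i$ older survivors hits each of them with probability $1/(n-1)$ per choice, independently over choices and nodes. So the law of $G$ does not depend on the departure rule. Compare it with the multigraph that has independent $\mathrm{Poi}(m/(n-1))$ multiplicities, whose law is invariant under relabeling. This gives
$$I(\pi;H)\le\sum_{i=0}^{n-1}f_m\Big(1-\frac i{n-1}\Big),$$
and (4) proves the first claim.

Represent the true order by independent uniform ages $y_v$. Then $\sum_vI(y_v;H)\le I(\pi;H)$. Extend the estimator to a total order, and let $\hat y_v$ be the scaled rank of $v$. The rank error of $v$ is at most the number of misordered pairs containing $v$. So the average of $\mathbb E|\hat y_v-y_v|$ is at most $1-\rho+o(1)$. By (3) and convexity, $1-\rho\ge\frac12e^{-5/4}-o(1)>0.14$. □

### 4.2 Exhaustive search: proof of Theorem 3.2(a)

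With high probability every $k$ consecutive arrivals form a dense set, so the search finds an ordering.

There are at most $(3/\eta)^k$ sets of $k$ nodes. A given set spans $2k$ or more uniform links with probability at most
$$\binom{mk}{2k}(2\eta)^{2k}\le(em\eta)^{2k}.$$
Its number of recent links exceeds the mean by $\gamma ck$ with probability at most $e^{-\gamma^2ck/2}$. Since $m^{-K}\le\eta\le m^{-3}$ and $c\ge\log^2m$, a union bound excludes both events for large $m$.

It follows that every dense set has at most $2\gamma k^2$ pairs whose arrival times differ by more than $k$. With $s=\lceil2\sqrt\gamma k\rceil$, its $s$th youngest and $s$th oldest members therefore arrived at most $k$ steps apart. So the set differs in $O(\sqrt\gamma k)$ nodes from an interval of $k$ arrivals.

Cover the ordering found by blocks of $k$ consecutive nodes, shifted by $\lceil k/2\rceil$ each time. Adjacent blocks overlap by half, so their intervals are displaced by $\pm k/2+O(\sqrt\gamma k)$. Blocks two apart are disjoint, so the sign never changes. Hence the ordering or its reverse is correct on all but a fraction $O(\sqrt\gamma+\eta)$ of the pairs.

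It remains to check the orientation. In the youngest twentieth, at least a fraction $0.85$ of the degrees are within $\sqrt m$ of $m+2c$, by Chebyshev's inequality. In the oldest twentieth, at most a fraction $0.7$ are, by the central limit theorem. These fractions concentrate, by the two-root coupling of Section 3.2. For small $\gamma$, the correct end is chosen. □

### 4.3 Front Peeling: proof of Theorem 3.2(c)

Here $C$ denotes absolute constants. Under $P_y$, the count $N(A)$ is a binomial variable plus an independent Poisson variable. By (1), its mean is
$$mQ(A)+cR_y(A)+e_y(A),\qquad |e_y(A)|\le m\int_0^1\min\Big\{1,\sqrt{\tfrac{P_z(A)}{mz}}\Big\}dz.\tag{5}$$

**Finding young nodes.** Chebyshev's inequality gives $P_y(A_0)\ge0.96$ on $[\eta,c/m]$. The degree has a $\mathrm{Poi}(my)$ summand, so $P_y(A_0)\le C\sqrt{c/(my)}$ for all $y$. If $c_1$ is large, every $A\subseteq A_0$ therefore satisfies
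$$mQ(A)\le C\sqrt{mc}\le Cc_1^{-3/2}c^2,\qquad |e_y(A)|\le C(mc)^{1/4}\le c/10 .$$
If $R_y(A_t)\ge1.8$, then $X(A_t)$ has mean at least $1.7$ and variance at most $0.02$. Induction gives
$$P_y(A_t)\ge0.9\quad\text{for }y\in[(t+1)\eta,\ c/m-t\eta].$$

Choose $B\ge1$ so that $R_y(A_0)\le0.3$ for $y\ge Bc/m$, and put $M_t=mQ(A_t)$. For such $y$, under $\Pi_y$, the count $N(A_t)$ is Poisson with mean at most $M_t+c/2$. The number of other offspring is an independent Poisson variable with mean at least $m/2$. Thus
$$\Pi_y(A_{t+1})\le C\sqrt{c/m}\,\exp\Big(-\frac{c^2}{C(M_t+c)}\Big).$$
Use $P_y\le Cy^{-1/2}\Pi_y$ and $e^{-x}\le1/x$, and integrate over $y$. For large $c_1$,
$$M_{t+1}\le Bc+C\frac{\sqrt{mc}}{c^2}(M_t+c)\le Bc+\frac{M_t+c}2 .$$
Hence $M_T=O(c)$.

**Counting rare neighbors.** If $mQ(A)\le c^{3/2}$, then (5) and Cauchy–Schwarz give $|e_y(A)|\le1+\sqrt{mQ(A)\log m}=o(c)$. By Bernstein's inequality,
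$$P_y\big[|X(A)-R_y(A)|>0.001\big]\le2e^{-\sqrt c/C}.\tag{6}$$
This is negligible. For the rest of this proof, "accepts" and "rejects" allow a negligible error probability.

**Finding the youngest window.** By (6), if a test has probability at least $0.9$ on an interval of length at least $\eta$, its dilation accepts all ages within $\eta/2$ of that interval. The first dilation of $A_T$ rejects ages above $Bc/m$, and each further dilation moves that bound by at most $\eta$. It follows that:

- $U$ accepts $[0,c/(2m)]$ and rejects ages above $2Bc/m$;
- $V$ accepts $[0,3Bc/m]$ and rejects ages above $9Bc/m$.

Every intermediate test $A$ has $mQ(A)=O(c)$, so (6) applies throughout.

For $y\le2Bc/m$, we have $R_y(V)=1+\min\{y/\eta,1\}$ up to a negligible error. So, for $i=0,1$,
$$E_i\text{ accepts }y\le u_i-\eta/100\text{ and rejects }y\ge u_i+\eta/100.\tag{7}$$

**Peeling.** Suppose that (7) holds up to $i$. Then $mQ(D_i)\le1$, so (6) applies. For $y\ge u_i-\eta/100$, up to a negligible error,
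$$R_y(D_i)=\frac1\eta\int_{\max(0,y-\eta)}^1P_z(D_i)\,dz .$$
This function of $y$ is nonincreasing. Its slope within $\eta/5$ of $u_{i+1}$ is $-(1-o(1))/\eta$, because $u_{i+1}-\eta=u_{i-1}$ and $D_i$ accepts all ages within $\eta/5$ of $u_{i-1}$. Hence (6) gives (7) for $i+1$.

Each step adds only the error in (6), and there are at most $2m^K$ steps. So two nodes whose ages differ by more than $\eta$ are ordered correctly, except with negligible probability. The recall is at least $1-3\eta$. □

### 4.4 An informed observer

Given any observation of a uniform age $y$, let $\psi_z$ be the posterior density at $z$. For an interval $I$, put
$$w_I=\int_I\psi_z\,dz,\qquad \epsilon(I)=\mathbb E[w_I\mid y\in I]=\mathbb E[w_I^2]/|I| .$$
The quantity $|I|(1-\epsilon(I))$ is the least mean squared error in estimating $\mathbf 1_{y\in I}$. So $\epsilon(I)$ cannot increase when the observation is degraded. For fixed $I$, it is Lipschitz in the total variation distance between joint laws. Since $\Pr\big[|I|\psi_y\le\gamma w_I\mid y\in I\big]\le\gamma$, we also have
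$$\epsilon(I)\le2\gamma+\Pr\big[|I|\psi_y>\gamma^2\mid y\in I\big]\qquad(\gamma>0).\tag{8}$$

The *informed observer* sees, for each offspring joined to the root by a uniform link, its age $z$ and its number $\kappa$ of spare picks. It sees no recent neighbors.

**Lemma 4.1 (Limits of the informed observer).**

*(i) For large $m$, no rule decides which of two independent roots is older, from their informed observations, with probability above $0.899$.*

*(ii) For the informed observer, $\lim_{j\to\infty}\limsup_{m\to\infty}\epsilon\big((2^{-j-1},2^{-j}]\big)=0$.*

**Proof.** (i) First let $y$ be uniform on $[y_1,1]$, for a fixed $y_1>0$. At age $z$, the mark $\kappa$ has law $O_z=\mathrm{Bin}(m,z)$ if $z>y$. If $z<y$, it has the law $Y_z$ with density $\kappa/(mz)$ relative to $O_z$.

As a reference, take a Poisson process of rate $m$, with marks $Y_z$ below $y_1$ and $zO_z+(1-z)Y_z$ above $y_1$. Uniformly for $z\ge y_1$, the $\chi^2$ divergences of $O_z$ and $Y_z$ from this mixture are
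$$(1-z)^2\,\frac{1-z}{mz}+o(1/m)\qquad\text{and}\qquad z^2\,\frac{1-z}{mz}+o(1/m).$$
The ages contribute relative entropy $f_m(y)$. Bound the relative entropy of each mark by its $\chi^2$ divergence, and average over $y$. By (4), the mutual information is at most
$$\frac1{1-y_1}\Big(\frac14+\int_0^1(1-z)^2dz\Big)+o(1)=\frac{7/12}{1-y_1}+o(1).$$

Averaging a comparison rule over the second observation gives an estimate of the quantile of $y$. Its mean absolute error is at most the error probability of the rule. Apply (3) and let $y_1\to0$. The error probability is at least $\frac12e^{-19/12}-o(1)>0.101$.

(ii) Relative to the Poisson process of rate $m$ with marks $O_z$, the likelihood of age $y$ is
$$\mathcal L_y=F_y(D_y)\prod_{z<y}\frac{\kappa}{mz},$$
where $D_y$ counts the points above $y$. Fix the true age $y<1/2$. For $y'\in[y,1/2]$, put
$$\ell(y')=\int_y^{y'}\frac{1-z}z\,dz\le\log(y'/y).$$
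As $m\to\infty$, the functional central limit theorem gives the joint limits
$$\sum_{y<z<y'}\log\frac\kappa{mz}\Rightarrow\mathcal B(\ell(y'))-\frac{\ell(y')}2,\qquad F_{y'}(D_{y'})\Rightarrow\frac{e^{-Z(y')^2/2}}{\sqrt{y'}} .$$
Here $\mathcal B$ is a Brownian motion and $Z(y')\sim N(0,1-y')$. The two processes are independent, because the variables $\kappa/(mz)-1$ are independent and centered given the ages. Using $F_y\le Cy^{-1/2}$, we obtain in the limit
$$\frac1{y\psi_y}\ge\int_y^{1/2}\frac{\mathcal L_{y'}}{y\mathcal L_y}\,dy'\ge\frac1C\int_y^{1/2}e^{\mathcal B(\ell(y'))-Z(y')^2/2}\,\frac{dy'}{y'} .$$

As $y\to0$, the range of $\ell$ grows without bound. For any $M$, with probability tending to one, it contains a unit interval on which $\mathcal B\ge M$. By independence, the average of $Z^2$ over that interval has mean at most $1$. Since $dy'/y'\ge d\ell$, Jensen's inequality shows that the integral tends to infinity in probability. Now apply (8). □

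### 4.5 Local estimators: proof of Theorem 3.2(b)

We show by induction on depth that the posterior density at the true age $y$ stays of order at most $(y+c/m)^{-1/2}$. The obstacle is feedback among young nodes: recognizing some of them helps to recognize their neighbors. Lemma 4.1(ii) provides the small parameter that stops this feedback.

We use the following local limit theorem (see [16]). Let $S$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $v$. Then each point probability of $S$ is within $C/v$ of the $N(\mu,v)$ density, for an absolute constant $C$. By taking limits, $S$ may also have a Poisson summand.

**Lemma 4.2 (Point probabilities).** *For such $S$ with $v$ large, $\Pr[S=m]\le Cv^{-1/2}$. If also $|\mu-m|\le v/2$, then for some $|\tau|\le2|\mu-m|/v$,*
$$\Pr[S=m]\ge\frac{e^{-2(\mu-m)^2/v}}{C\sqrt v},\qquad \frac{\Pr[S=m-1]}{\Pr[S=m]}=e^\tau\big(1+O(v^{-1/2})\big).$$

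**Proof.** The upper bound is immediate. Tilting by $e^{\tau S}$ preserves the class of laws, and changes the variance by a factor between $e^{-|\tau|}$ and $e^{|\tau|}$. So some $\tau$ in the stated range moves the mean to $m$. Apply the local limit theorem to the tilted law, and use $\mathbb Ee^{\tau(S-m)}\ge e^{\tau(\mu-m)}$. □

From now on, $P_y,P'_y,Q,R_y,a_y,b_y,\lambda_y$ refer to trees cut at depth $t$, which form a countable set. Hats denote depth $t+1$, and $\psi_y=P_y/Q$. Put
$$\bar y=y+c/m,\quad p=6K+6,\quad q=p+2,\quad \Lambda=Kp+1,\quad \zeta=e^{-\log^{3/2}m}.$$
Let $J$ be least with $2^{-J}\le c/m$. Define blocks $I_j=(2^{-j-1},2^{-j}]$ for $0\le j<J$, and $I_J=[0,2^{-J}]$. Then $|I_j|\le\bar z$ for all $z\in I_j$.

**Proposition 4.3 (Invariant of the recursion).** *There are $j_0,L,c_0$, depending only on $K$, such that the following hold in the setting of Theorem 3.2(b), for all large $m$, all depths $t$ and all $y$.*

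*(I1) $P_y\big[\psi_y>L\bar y^{-1/2}e^{s/(p+1)}\big]\le8e^{-s}$ for $1\le s\le\Lambda\log m$.*

*(I2) $P'_y=(1+g_y)P_y+\nu_y$, where $|g_y|\le1/4$, $\|\nu_y\|_1\le\zeta$, and $\int g_y^4\,dP_y\le C_*(m\bar y)^{-2}$ for an absolute constant $C_*$.*

*(I3) $\sum_{j\ge j_0}\epsilon(I_j)^{1/4}\le1$.*

**Proof.** Constants $C$ depend only on $K$. We will choose $j_0$ first, then $L\ge2$, and then $c_0$ with $Lc_0^{3/2}\le1$. Finally we take $m$ large, independently of $t$. Write $y_0=2^{-j_0}$.

At depth $0$ the observation is trivial, so the claims hold for large $j_0$. Assume them at depth $t$.

**Step 1: the offspring intensities are close.** Put
$$r_y=R_y/Q\le m^K,\qquad \lambda^0_y=\lambda_y-\frac cmR_y=Q+\int_0^y(P'_z-P_z)\,dz .$$
Let $\mathcal G$ be the set where $Q>0$ and $\int_0^1|\nu_z|\,dz\le Q/4$, with absolute values taken pointwise. By (I2), we have $Q/2\le\lambda_y^0\le3Q/2$ on $\mathcal G$. Also $Q(\mathcal G^c)\le4\zeta$, so $R_y(\mathcal G^c)$ and $\lambda_y(\mathcal G^c)$ are negligible.

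Split $\psi_z$ according to whether it exceeds the level in (I1) with $s=\Lambda\log m$. For $i\in\{1,p\}$, the lower part has $(i+1)$th moment under $Q$ at most $CL^i\bar z^{-i/2}$. The upper part has mass at most $8m^{-\Lambda}$, and its contribution to $r_y$ is bounded by $m^K$. Minkowski's inequality gives
$$\int r_y^{i+1}dQ\le CL^i\max_{z\in W_y}\bar z^{-i/2}\le CL^i(m/c)^{i/2}.\tag{9}$$
It follows that
$$m\int\Big(\frac cmr_y\Big)^2dQ\le CL\frac{c^{3/2}}{\sqrt m}\le C,\qquad m\int\Big(\frac cmr_y\Big)^{q+1}dQ\le CL^pm^{1+2K}\Big(\frac cm\Big)^{p/2}=o(1).\tag{10}$$
The first bound is where the cube root enters.

For $I'\subseteq I_j$, Cauchy–Schwarz and (I2) give
$$m\int\Big(\int_{I'}g_z\psi_z\,dz\Big)^2dQ\le m\int_{I_j}\mathbb E_{P_z}[g_z^2w_{I_j}]\,dz\le C\epsilon(I_j)^{1/2}.\tag{11}$$
For two ages $y,y'$, define
$$\Delta=\frac{\lambda_y-\lambda_{y'}}Q,\qquad \mathcal D=m\int_{\mathcal G}\big(\Delta^2+|\Delta|^{q+1}\big)dQ .$$
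On $\mathcal G$ we have $|\lambda_y^0-\lambda_{y'}^0|\le Q$, and the $\nu_z$ contribute negligibly to $\mathcal D$. Sum (11) over blocks by Minkowski's inequality, and use (10), (I3) and $\epsilon\le1$. This gives
$$\mathcal D\le C\ \text{ if }y,y'\le y_0,\qquad \mathcal D\le C(1+j_0)^2\ \text{ always}.\tag{12}$$

**Step 2: proof of (I2).** A tree of depth $t+1$ is a multiset $\omega$ of trees of depth $t$. Put $\beta_y=b_y/\lambda_y$, and mark each element of $\omega$ independently with probability $1-\beta_y$. Let $S_y$ be the number of marks plus an independent $\mathrm{Poi}(my)$ variable. Under $\Pi_y$, it is $\mathrm{Poi}(m)$. Conditioning on $S_y=m$ or $S_y=m-1$, each of probability $\varpi$, gives
$$\hat P_y(\omega)=\Pi_y(\omega)\frac{\Pr[S_y=m\mid\omega]}\varpi,\qquad \hat P'_y(\omega)=\Pi_y(\omega)\frac{\Pr[S_y=m-1\mid\omega]}\varpi.\tag{13}$$
Given $\omega$, the mean and variance of $S_y$ are
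$$\mu_y=my+\sum_\omega(1-\beta_y),\qquad v_y=my+\sum_\omega\beta_y(1-\beta_y).$$

Under $\hat P_y$, the mean of $\mu_y$ is $m$. Each of the $m$ draws contributes a term in $[0,1]$ whose shortfall from $1$ has mean at most $y+|b_y|\le3\bar y$. The Poisson part has variance at most $2m\bar y$. So Bernstein's inequality applies to $\mu_y$ with variance at most $5m\bar y$.

If $y\ge c/m$, then $v_y\ge m\bar y/2$. Suppose that $y<c/m$, and put $w=w_{[0,y]}\le1$. The splitting used for (9) gives
$$\|w\|_{L^2(Q)}\le Cy\sqrt L\,(m/c)^{1/4}+Cm^{-\Lambda/2}.$$
With (9), this yields $\int(w+cr_y/m)\,dR_y\le CL\sqrt{c/m}=o(1)$. Since $a_y=(1-w)Q$ and $|R_y|\ge1$, we have $a_y/\lambda_y\ge1/4$ on a set of $R_y$-mass at least $1/2$. Hence
$$\mathbb Ev_y\ge c\int\frac{a_y}{\lambda_y}\,dR_y\ge c/8 .$$

Removing one draw changes these means by at most $1$. So, under both $\hat P_y$ and $\hat P'_y$, the event
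$$\mathcal E_y=\{v_y\ge m\bar y/40,\ |\mu_y-m|\le m\bar y/800\}$$
fails with probability at most $Ce^{-c/C}\le\zeta/2$.

Set $\hat g_y=\hat P'_y/\hat P_y-1$ on $\mathcal E_y$, and $\hat g_y=0$ elsewhere. By (13) and Lemma 4.2, we have $|\hat g_y|\le1/4$ and
$$|\hat g_y|=O\Big(\frac{|\mu_y-m|}{m\bar y}+\frac1{\sqrt{m\bar y}}\Big),$$
with an absolute constant. Bernstein's inequality now gives the fourth moment bound. This proves (I2).

**Step 3: comparison of two ages, and proof of (I1).** Let $x_0\le1/2$ be a constant, chosen below. We treat two cases.

- *Case A:* $y$ is arbitrary and $y'\in[1-x_0,1]$. Put $h=x_0$.
- *Case B:* $y\le y_0$ and $y'\in[y_0/2,y_0]$. Put $h=y_0$.

Draw $\omega$ from $\hat P_y$, and let $1\le s\le\Lambda\log m$. For any $f\ge0$, the inequality $1+x\le e^x$ gives
$$\mathbb E\prod_\omega f\le\exp\Big(m\int(f-1)\,d\lambda_y\Big).$$
Take $f=(\lambda_y/\lambda_{y'})^q\mathbf 1_{\mathcal G}$, and use
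$$x^{q+1}-1-(q+1)(x-1)\le C\big((x-1)^2+|x-1|^{q+1}\big).$$
Since $\lambda_{y'}\ge Q/2$ on $\mathcal G$, we obtain
$$\mathbb E\big[(\Pi_y/\Pi_{y'})^q;\ \omega\subseteq\mathcal G\big]\le e^{C(1+\mathcal D)}.\tag{14}$$
The event $\omega\not\subseteq\mathcal G$ has negligible probability.

Next,
$$\mathbb E\mu_{y'}-m=m\int(1-\beta_{y'})\,d(\lambda_y-\lambda_{y'}).$$
We bound this by Cauchy–Schwarz. In Case A, we use $\int_{\mathcal G}(1-\beta_{y'})^2dQ\le2h$. In Case B, we use $\int_{\mathcal G}\beta_{y'}^2\,dQ\le2|b_{y'}|\le4h$ and $m\big||\lambda_y|-|\lambda_{y'}|\big|\le c$. In both cases,
$$|\mathbb E\mu_{y'}-m|=O\big(\sqrt{mh(1+\mathcal D)}\big).$$

The variance of $\mu_{y'}$ is $O(mh)$. In Case A, this holds because $\sum_\omega(1-\beta_{y'})$ has mean at most $2mh$. In Case B, the shortfalls have mean $y+\int\beta_{y'}\,da_y=O(h)$, and $|b_y|=O(h)$. The same bounds show that $my'\le v_{y'}=O(my')$, except with negligible probability. All these implied constants are absolute.

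By Bernstein's inequality, there is an absolute constant $C_0$ such that
$$\frac{2(\mu_{y'}-m)^2}{v_{y'}}\le C_0\frac h{y'}(\mathcal D+s)$$
with probability at least $1-2e^{-s}$. For large $m$, this also implies $|\mu_{y'}-m|\le v_{y'}/2$. Combine it with (13), (14), Lemma 4.2 and the event $\mathcal E_y$. With probability at least $1-4e^{-s}$,
$$\frac{\hat P_y}{\hat P_{y'}}\le\sqrt{\frac{y'}{\bar y}}\ \exp\Big(C(1+\mathcal D)+\Big(\frac1q+\frac{C_0h}{y'}\Big)s\Big).\tag{15}$$

If $\hat\psi_y>2M/|I|$ for an interval $I$, then $\hat P_y/\hat P_{y'}>M$ for at least half of the $y'\in I$. By Markov's inequality, (15) therefore gives a bound on $\hat\psi_y$ that fails with probability at most $8e^{-s}$.

In Case A, choose $x_0$ with $1/q+2C_0x_0\le1/(p+1)$. By (12), we obtain (I1) with $L=\exp(C(1+j_0)^2)$.

In Case B, the constant in (12) does not depend on $j_0$. So for $y\in I_j$ with $j\ge j_0$,
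$$\hat P_y\big[|I_j|\hat\psi_y>C\,2^{-(j-j_0)/2}e^{Cs}\big]\le8e^{-s}.$$
Take $s$ to be a small multiple of $j-j_0$, and apply (8). This gives
$$\hat\epsilon(I_j)\le Ce^{-(j-j_0)/C}\qquad(j_0\le j\le J).\tag{16}$$

**Step 4: the recent neighbors of a typical root are invisible.** Let $\hat P^0_y$ be the law obtained by deleting the recent neighbors of the root. Let $\Pi^0_y$ be the Poisson process of intensity $m\lambda_y^0$. Fix $y>0$. The Hellinger bound for Poisson processes and (9) give
$$\|\Pi_y-\Pi_y^0\|_1^2\le C\frac{c^2}m\int r_y^2\,dQ+o(1)=o(1).$$

Under $\Pi_y$, mark the points that come from $a_y$. Also mark each recent point independently with probability $a_y/\lambda^0_y$. Given the multiset, each point is then marked independently with probability $a_y/\lambda_y^0$, exactly as under $\Pi_y^0$. The expected number of extra marks is at most $2c$. The reweighting by $F_y$ and (2) give
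$$\|\hat P_y-\hat P_y^0\|_1\le\frac C{\sqrt y}\|\Pi_y-\Pi_y^0\|_1+\frac{Cc}{y\sqrt m}.$$
Hence, uniformly in $t$,
$$\int_0^1\|\hat P_y-\hat P_y^0\|_1\,dy\to0\qquad\text{as }m\to\infty.\tag{17}$$

The informed observer can simulate $\hat P_y^0$ without knowing $y$, since the law of each subtree is determined by its pair $(z,\kappa)$. So for each fixed $j$, the value $\hat\epsilon(I_j)$ is at most the informed observer's value plus $o(1)$.

**Step 5: proof of (I3).** By (16), there is $j_1$, depending only on $K$, such that the terms with $j\ge j_0+j_1$ contribute at most $1/2$ to the sum in (I3). By Lemma 4.1(ii), we can choose $j_0$ so that the informed observer has $\limsup_m\epsilon(I_j)<(2j_1)^{-4}$ for every $j\ge j_0$. By Step 4, the other $j_1$ terms then contribute at most $1/2$ for large $m$. This completes the induction. □

**Proof of Theorem 3.2(b).** By Proposition 4.3, (17) holds uniformly over all depths. By the coupling of Section 3.2, the recall of a local estimator is asymptotically at most the best probability of deciding which of two independent roots is older, given their trees of finite depth. Independent seeds do not increase this probability. By (17) and Lemma 4.1(i), it is at most $0.899+o(1)$ as $m\to\infty$, which is below $0.9$ for large $m$. □

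## 5 CONCLUSIONS

In uniform attachment with balanced departures, a snapshot holds a bounded amount of temporal information per node. A weak preference for a narrow window of recent nodes makes almost the whole order recoverable again. In the range covered by Theorem 3.2, local estimators recover that order exactly when the number of recent links reaches order $m^{1/3}$. At that point the youngest nodes can be isolated, and the rest of the history can be peeled from them.

We have not shown that all polynomial-time estimators fail below this threshold. It also remains open whether the threshold has a sharp constant, and whether the same exponent holds under preferential attachment.
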